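\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\Int}{Int}

\title{\LARGE\bf Sharp Minimum-Time Laws for Undamped Underactuated\\ Lagrangian Systems in Narrow Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long an underactuated Lagrangian system with bounded inputs needs to execute a path plan, from rest to rest, inside a corridor of ellipsoids of size $\delta\to0$. The system is undamped, and the path is a smooth curve of equilibria that is nowhere tangent to the actuated directions. Under pointwise rank and cone conditions, which hold whenever the linearizations along the path are controllable, the minimum time is $(T_*+o(1))\,\delta^{-1/2}$. The constant $T_*$ is the value of a convex program in one scalar function. It is the program known from fully actuated robots, with the actuator limits replaced by the set of mean forces that leaning and vibrating inside the corridor can produce. For systems without potential forces we also prove a dichotomy: for an open and dense set of inertia matrices, either this law holds or every safe execution takes time at least $\exp(c/\delta^2)$. The exponent $2$ is attained on an open set of systems. The results allow any number of unactuated degrees of freedom. For a planar thrust vehicle we compute $T_*$ in closed form.
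\end{abstract}

\section{INTRODUCTION}

Robot navigation is usually divided into a geometric layer, which finds a path and some free space around it, and a control layer, which moves the robot through that space. The division is useful only if the geometric layer can tell which corridors the dynamics can negotiate, and at what cost.

Barbosa, Lindemann, Dimarogonas and Tumova \cite{source} connect the two layers for Lagrangian systems. They enclose a path plan in obstacle-free ellipsoids and derive barrier and Lyapunov constraints from this geometry. Their construction needs one actuator per degree of freedom, and they leave input bounds to future work. Input bounds alone do little harm, since a fully actuated robot that can hold itself still can follow the path slowly. An underactuated robot generally cannot follow the path at any speed. It has to use the clearance to produce the forces that it lacks. We ask which narrow corridors allow this, and how much time it takes.

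For fully actuated robots, minimum-time motion along a given path is classical \cite{bobrow}, and it becomes a convex program when the squared speed is the unknown \cite{verscheure}. Corridors of convex sets are treated by local methods in \cite{marcucci}. For underactuated robots, exact path following leads to virtual constraints \cite{shiriaev} or to the decoupling motions of kinematically controllable systems \cite{bullolynch}. Both restrict the path or its timing. Barrier functions for a class of underactuated systems are constructed in \cite{desa}.

A second line of work uses oscillatory inputs. Fast vibrations produce mean forces given by symmetric products \cite{lewismurray,bullo,bressan}, and the definiteness of the associated quadratic form governs low-order controllability \cite{bullolewis}. Barbero-Li\~n\'an and Sigalotti \cite{bs1,bs2} obtain sufficient conditions for tracking arbitrary curves in this way. Their tracking theorems allow unbounded inputs and do not address optimality.

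The closest quantitative results concern the complexity of nonholonomic motion planning, which is the cost of staying near an infeasible curve as the tolerance shrinks. Exponents and constants are known for driftless systems \cite{jean,gauthier} and for classes of control-affine systems \cite{jeanprandi,motta}. In these results the input vector fields generate the tangent space by their own Lie brackets. This never happens for a force-controlled mechanical system, whose input fields commute.

We prove sharp laws of this kind for undamped mechanical systems with bounded forces, along smooth paths of equilibria that are nowhere tangent to the actuated directions. Theorem~\ref{th:main} shows that, under pointwise conditions, a corridor of size $\delta$ makes the robot behave like a fully actuated one with an effective force set $\delta\cF(s)$. This gives the minimum time together with its leading constant. Theorems~\ref{th:exp} and~\ref{th:generic} treat systems without potential forces. Generically, when the conditions fail, the time jumps from order $\delta^{-1/2}$ to at least $\exp(c/\delta^2)$, and this bound is sharp. We borrow the squared-speed variable from \cite{verscheure} and the quadratic averaging mechanism from the literature on vibrations. The effective force set, the matching bounds and the exponential gap are, to our knowledge, new.

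\section{Preliminaries}

We write $\Sy$, $\Sy_+$ and $\Sy_{++}$ for the symmetric, positive semidefinite and positive definite $m\times m$ matrices, and $\Int$ for the interior of a set. A dot denotes the derivative in the time $t$. A prime denotes the derivative of any other function of one variable. Positive constants $c,C$ do not depend on $\delta$ and may change from line to line. The proofs are in the appendix.

\subsection{Lagrangian Systems}

Consider the system
\begin{equation}\label{eq:sys}
\dot p=v,\qquad \dot v=f(p)-\Gamma_p(v,v)+g(p)u,
\end{equation}
where $p\in\R^n$ and the input is measurable with values in a compact convex set $U\subset\R^m$. All data are smooth, $\Gamma_p$ is symmetric and bilinear, and $g(p)$ has rank $m$, with $1\le m<n$. An undamped Lagrangian system with inertia $M$, potential $V$ and input matrix $B$ has this form, with $f=-M^{-1}\nabla V$ and $g=M^{-1}B$.

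Let $Y_p$ be the range of $g(p)$, and let $r=n-m$. Near the path defined below, choose smooth matrices $\omega(p)\in\R^{r\times n}$ and $W(p)\in\R^{n\times r}$ with $\omega g=0$ and $\omega W=I$. The \emph{unactuated momentum} $\mu=\omega(p)v$ satisfies, for every input,
\begin{equation}\label{eq:mu}
\dot\mu=Q_p(v,v)+\omega(p)f(p),
\end{equation}
where $Q_p$ is the symmetric bilinear map given by
\[
Q_p(v,v)=(D\omega[v])v-\omega\Gamma_p(v,v).
\]

\subsection{Path Plan and Corridor}

\begin{defn}[Corridor]
A path plan is a smooth embedded unit-speed curve $\gamma:[0,L]\to\R^n$. Given smooth positive definite matrices $A(s)$, let $\cC(s)=\{e:e^TA(s)e\le1\}$. The corridor of size $\delta$ is
\[
\cT_\delta=\bigcup_{s\in[0,L]}\big(\gamma(s)+\delta\,\cC(s)\big).
\]
\end{defn}

\begin{assum}\label{as}
For every $s\in[0,L]$:
\begin{itemize}
\item[(i)] $f+gu_0(s)=0$ at $\gamma(s)$ for some $u_0(s)\in\Int U$;
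\item[(ii)] $\gamma'(s)\notin Y_{\gamma(s)}$.
\end{itemize}
\end{assum}

Part (i) says that the robot can rest anywhere on the path. If $f=0$ and $0\in\Int U$, it holds for every path. A violation of (ii) amounts to $r$ equations in the single unknown $s$.

With all coefficients evaluated at $\gamma(s)$, define
\begin{align*}
b(s)&=\omega\gamma', & a(s)&=\omega\big(\gamma''+\Gamma(\gamma',\gamma')\big),\\
N(s)&=D(\omega f), & S(\xi\xi^T)&=Q(g\xi,g\xi).
\end{align*}
The last formula defines a linear map $S:\Sy\to\R^r$ for each $s$. Assumption~\ref{as} and differentiation give
\begin{equation}\label{eq:id}
b\ne0,\qquad N\gamma'=0,\qquad Q(\gamma',\gamma')=b'-a.
\end{equation}
For a row vector $\lambda$, we write $\lambda S\succ0$ if the quadratic form $\xi\mapsto\lambda S(\xi\xi^T)$ is positive definite, and $\lambda S\succeq0$ if it is positive semidefinite.

\section{Problem Formulation}

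A \emph{safe execution} is a trajectory of \eqref{eq:sys} from $(\gamma(0),0)$ to $(\gamma(L),0)$ with $p(t)\in\cT_\delta$ at all times. It may oscillate, stop or move backwards. Let $T(\delta)$ be the infimum of the durations of safe executions, with $T(\delta)=\infty$ if there are none.

\begin{prob}
Under Assumption~\ref{as}, determine the behavior of $T(\delta)$ as $\delta\to0$ from the data along the path.
\end{prob}

\section{Solution}

Three time scales appear. The actuated coordinates can cross the corridor in time $\delta^{1/2}$. Their vibration, and any static offset from the path, produces a force of order $\delta$ in \eqref{eq:mu}. This force corrects lateral errors in time of order one, and it moves the robot along the path in time of order $\delta^{-1/2}$. We first describe the available force, then optimize its use, and finally study what happens when it points the wrong way.

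\subsection{Deriving a Force Set from an Ellipsoid}

Magnified by $1/\delta$, the corridor looks like the cylinder $\cZ(s)=\R\gamma'(s)+\cC(s)$.

\begin{defn}[Effective forces]
A \emph{cell motion} at $s$ consists of an offset $\bar e\in\R^n$ and a function $\xi\in W^{2,\infty}([0,P];\R^m)$ of mean zero such that, almost everywhere,
\begin{equation}\label{eq:cell}
\bar e+g\xi\in\cZ(s),\qquad u_0(s)+\xi''\in U.
\end{equation}
Its \emph{moments} are $(\bar e,\Sigma)$, where $\Sigma=P^{-1}\int_0^P\xi'\xi'^T$ is called its covariance. Let $\cM(s)\subset\R^n\times\Sy$ be the set of limits of moments along sequences of cell motions with $P\to\infty$. The \emph{effective force set} is
\[
\cF(s)=\Lambda\cM(s),\qquad \Lambda(\bar e,\Sigma)=N\bar e+S(\Sigma).
\]
\end{defn}

A \emph{loop} is a function in $W^{2,\infty}([0,P];\R^m)$ that has mean zero and vanishes near both endpoints. We extend loops periodically.

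\begin{lem}\label{lem:cell}
Under Assumption~\ref{as}, the following hold.
\begin{itemize}
\item[(i)] $\cM(s)$ is closed and convex. It contains all sufficiently small pairs in $\R^n\times\Sy_+$, uniformly in $s$. The set $\cF(s)$ is compact and convex and contains $0$.
\item[(ii)] Each $(\bar e,\Sigma)\in\Int\cM(s)$ is realized by a loop of covariance $\Sigma$ for which the two expressions in \eqref{eq:cell} stay in compact subsets of $\Int\cZ(s)$ and $\Int U$.
\item[(iii)] $\cM$ has a closed graph. If $\cM(s)$ contains a ball of radius $\rho$, then $\cM(\tilde s)$ contains the concentric ball of radius $\rho/2$ whenever $|\tilde s-s|$ is small. How small depends only on $\rho$ and on a bound for the center.
\end{itemize}
\end{lem}

The proof of convexity uses the ellipsoidal shape: parallel slices of an ellipsoid are homothetic.

\subsection{The Square-Root Law}

Consider the convex program
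\begin{equation}\label{eq:prog}
\begin{split}
T_*=\inf_E\ &\int_0^L E(s)^{-1/2}\,ds\\
\text{s.t. }\ &\tfrac12\,b\,E'+a\,E\in\cF(s)\quad\text{a.e.},\\
&E\ge0,\qquad E(0)=E(L)=0,
\end{split}
\end{equation}
over Lipschitz functions $E$. Since $b\neq0$ and $\cF$ is bounded, feasible functions are uniformly bounded, so $T_*\in(0,\infty]$. We use three pointwise conditions.
\begin{itemize}
\item[(H1)] For every $s$, the pair $(NW,[\,Ng\ \ S\ \ b\,])$ is controllable on $\R^r$.
\item[(H2)] For every $s$, $a\in\R b+N\R^n+S(\Sy_{++})$.
\item[(H3)] At $s=0$, either the linearization of \eqref{eq:sys} at the equilibrium is controllable, or $b\in\Int S(\Sy_+)$. The same holds at $s=L$ with $-b$ in place of $b$.
\end{itemize}

\begin{thm}\label{th:main}
Under Assumption~\ref{as},
\[
\liminf_{\delta\to0}\sqrt\delta\,T(\delta)\ge T_*.
\]
If (H1)--(H3) also hold, then $T_*<\infty$ and
\begin{equation}\label{eq:law}
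T(\delta)=(T_*+o(1))\,\delta^{-1/2}.
\end{equation}
Conditions (H1)--(H3) hold if, at every $s$, either the linearization is controllable or $S(\Sy_{++})=\R^r$.
\end{thm}

Two lemmas provide the upper bound. Put $\eps=\sqrt\delta$. For a reference $\sigma\in W^{2,\infty}$ with values in $[0,L]$, set $q(t)=\gamma(\sigma(\eps t))$ and write
\begin{equation}\label{eq:coord}
p=q+\delta e,\quad e=g(q)\xi+W(q)\zeta,\quad \nu=\omega(p)\dot e.
\end{equation}
For bounded $e$ and small $\delta$, the variables $(\xi,\dot\xi,\zeta,\nu)$ are coordinates for the state.

\begin{lem}\label{lem:avg}
Let Assumption~\ref{as} hold. Let $\psi$ be a loop of period $P$ and covariance $\Sigma_*$, and put $k=\lceil1/(\eps P)\rceil$. Let $\bar\xi(t)\in\R^m$ and $R(t)\in\R^{m\times m}$ be $C^2$ on $[j,j+1]$, where $j$ is an integer. For small $\delta$ and compatible initial data, a unique input enforces
\[
\xi(t)=\bar\xi(t)+R(t)\psi(kPt),
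\]
and this input is $u=u_0(\sigma)+R\psi''+O(\eps)$. Moreover, $(\zeta,\nu)$ is within $O(\eps)$ of $(\bar\zeta,\dot{\bar\zeta})$, where $\bar\zeta$ has the same initial data and solves
\begin{equation}\label{eq:avg}
\ddot{\bar\zeta}=N(g\bar\xi+W\bar\zeta)+S(\Sigma)-b\sigma''-a\sigma'^2
\end{equation}
with $\Sigma=R\Sigma_*R^T$. The constants depend only on $\psi$ and on bounds for $\sigma'$, $\sigma''$, the initial $(\zeta,\nu)$, and the $C^2$ norms of $\bar\xi$ and $R$.
\end{lem}

Condition (H1) says that \eqref{eq:avg}, with frozen coefficients, is controllable through the inputs $(\bar\xi,\Sigma,\sigma'')$. The linearization of \eqref{eq:sys} contains the equation $\ddot\zeta=N(g\xi+W\zeta)$. If the linearization is controllable, then so is $(NW,Ng)$, and $N$ is onto.

Under either alternative of (H3), therefore, $\Lambda$ is onto at the endpoints, and \eqref{eq:avg} is controllable there through $(\bar\xi,\Sigma)$ alone. We fix $x_\pm\in\R^n\times\Sy_{++}$ with $\Lambda x_+=b$ at $s=0$ and $\Lambda x_-=-b$ at $s=L$. Under the second alternative we choose the offset of $x_\pm$ to be zero.

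\begin{lem}\label{lem:smooth}
Let Assumption~\ref{as} and (H1)--(H3) hold. Then $T_*<\infty$. For all $\widehat T>T_*$ and $\alpha_0>0$, there are $T<\widehat T$ and smooth functions $\sigma_0$ and $x_0$ on $[0,T]$ such that
\[
x_0\in\Int\cM(\sigma_0),\qquad b\sigma_0''+a\sigma_0'^2=\Lambda x_0.
\]
The function $\sigma_0$ runs from $0$ to $L$, and $\sigma_0'$ is zero at the endpoints and positive between them. The numbers $\alpha_+=\sigma_0''(0)$ and $\alpha_-=-\sigma_0''(T)$ lie in $(0,\alpha_0]$, and $x_0(0)=\alpha_+x_+$, $x_0(T)=\alpha_-x_-$.
\end{lem}

\subsection{Obstructed Corridors}

Now let $f=0$. Then $N=0$ and no linearization is controllable. Conditions (H1)--(H3) become
\begin{equation}\label{eq:cones}
\begin{split}
a&\in\Int\big(\R b+S(\Sy_+)\big)\quad\text{for all }s,\\
b&\in\Int S(\Sy_+)\quad\text{at }s=0,\\
-b&\in\Int S(\Sy_+)\quad\text{at }s=L.
\end{split}
\end{equation}
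They say that vibration can steer, start and stop the robot.

\begin{defn}[Obstruction]
The path is \emph{obstructed} if, at some $s$, there is $\lambda$ with $\lambda S\succ0$ such that one of the following holds:
\begin{itemize}
\item[(O1)] $\lambda b=0$ and $\lambda a<0$;
\item[(O2)] $s=0$ and $\lambda b<0$;
\item[(O3)] $s=L$ and $\lambda b>0$.
\end{itemize}
\end{defn}

An obstructed corridor may still be passable. The robot can advance by $\delta^2$ at a time along Lie brackets, but each such step multiplies its momentum by a constant. It must therefore be exponentially slow somewhere.

\begin{thm}\label{th:exp}
Let $f=0$ and let Assumption~\ref{as} hold.
\begin{itemize}
\item[(a)] If the path is obstructed, then $T(\delta)\ge\exp(c/\delta^2)$ for small $\delta$. The value $\infty$ is allowed.
\item[(b)] Suppose that the columns $g_i$ of $g$ and their Lie brackets $[g_i,g_j]$, as vector fields on the configuration space, span $\R^n$ along $\gamma$. Suppose also that $S(\Sy_{++})=\R^r$ at $s=L$. Then $T(\delta)\le\exp(C/\delta^2)$ for small $\delta$.
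\end{itemize}
\end{thm}

\begin{thm}\label{th:generic}
Fix $\gamma$, $B$ and $U$, and let $V=0$. Consider the smooth inertia matrices for which Assumption~\ref{as} holds, with the $C^\infty$ topology on a compact neighborhood of the path. For an open and dense set of them, either \eqref{eq:cones} holds or the path is obstructed. For each of these systems, exactly one of the following holds as $\delta\to0$:
\[
\sqrt\delta\,T(\delta)\to T_*\in(0,\infty),\qquad T(\delta)\ge e^{c/\delta^2}.
\]
If $n-m>m(m+1)/2$, the second case holds on an open and dense set.
\end{thm}

\subsection{Discussion}

The conditions above depend only on the center line and on finitely many derivatives of the dynamics. At each point they are rank tests and linear matrix inequalities, so a geometric planner can use them to screen its paths. The shapes of $\cC(s)$ and $U$ affect only the constants. The set $\cF(s)$ is defined by an $m$-dimensional double integrator, whatever the value of $n$.

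\begin{rem}
By monotonicity, \eqref{eq:law} also holds for any free space lying between $\cT_{(1-o(1))\delta}$ and $\cT_{(1+o(1))\delta}$. This includes finite chains of the ellipsoids with spacing $o(\delta)$.
\end{rem}

The lower bounds apply to every controller. The executions that attain the upper bounds are open-loop, and we do not claim a feedback realization. Damping, corners, and tangencies with $Y$ are not covered.

\section{Case Studies}

The first case is a planar vehicle with thrust and torque,
\[
\ddot p_1=u_1\cos\phi-G,\quad \ddot p_2=u_1\sin\phi,\quad \ddot\phi=u_2.
\]
It must move sideways along $\gamma(s)=(0,s,0)$, with $A=I$. Taking $\omega=(-\sin\phi,\cos\phi,0)$ gives $a=0$, $b=1$, $N\bar e=G\bar e_3$ and $S(\Sigma)=-\Sigma_{12}$. Since $S(\Sy_{++})=\R$, Theorem~\ref{th:main} applies whenever $(G,0)\in\Int U$. If $\cF=[-\kappa,\kappa]$, then $T_*=2\sqrt{L/\kappa}$.

Let $G=0$ and let $U$ be the unit disc, as for a hovercraft. A scalar function with $|z|\le1$ and $|z''|\le1$ satisfies $|z|+z'^2/2\le1$ away from the ends of its interval. Hence its long-time means satisfy
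\[
\langle z'^2\rangle=-\langle zz''\rangle\le\langle|z|\rangle\le1-\tfrac12\langle z'^2\rangle .
\]
So $\langle z'^2\rangle\le2/3$, with equality for the orbit of $z''=-\operatorname{sign}z$ of amplitude one. Now $\xi_1'\xi_2'=(z_+'^2-z_-'^2)/2$, where $z_\pm$ are the coordinates of $\bar e+g\xi$ along the two diagonals of the $(p_1,\phi)$-plane. Thus $\kappa=1/3$, attained by vibrating along a diagonal, and
\[
T(\delta)=(1+o(1))\sqrt{12L/\delta}.
\]

For comparison, a plan made of decoupling motions \cite{bullolynch} alternates rest-to-rest rotations and translations along the thrust axis. A translation of length $\ell\le3\delta$ takes time at least $2\sqrt\ell$ and advances $p_2$ by at most $\ell\delta$. Such plans take time at least $c\,\delta^{-3/2}$, which exceeds the optimum by a factor of order $1/\delta$.

Next let $G>0$ and $U\subset\{u_1\ge0\}$, as for a planar multirotor. Integration by parts shows that the effective force is $\langle(\bar e_3+\xi_2)(G+\xi_1'')\rangle$. Its modulus is at most $G$, and a constant tilt attains this value. So vibration gains nothing here, and $T(\delta)=(2+o(1))\sqrt{L/(G\delta)}$.

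The second case is a horizontal two-link arm with a passive elbow. Its kinetic energy is
\[
\tfrac12I_1\dot p_1^2+\tfrac12I_2(\dot p_1+\dot p_2)^2+I_3\cos p_2\;\dot p_1(\dot p_1+\dot p_2),
\]
with $I_3\ne0$. For the elbow momentum $\mu$, the coefficient $S$ is a positive multiple of $\sin2p_2$. Consider a path with $b>0$. The law \eqref{eq:law} holds if $\sin2p_2$ is positive at the start and negative at the goal. If either sign is reversed, then $T(\delta)\ge\exp(c/\delta^2)$.

The third case shows that the exponent $2$ is attained. Let $p_1$ and $p_2$ be actuated, and take the kinetic energy
\[
\tfrac12e^{-p_3}\dot p_1^2+\tfrac12e^{p_3^2-p_3}\dot p_2^2+\tfrac12(\dot p_3-p_1\dot p_2)^2,
\]
with $\gamma(s)=(0,0,s)$ and $L=1$. Then $\mu=\dot p_3-p_1\dot p_2$ and $b=1$. The form $S$ is negative definite at $s=0$, which gives (O2), and it is indefinite at $s=1$. The distribution $Y=\{\mu=0\}$ is a contact distribution. Both parts of Theorem~\ref{th:exp} apply, so
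\[
c\,\delta^{-2}\le\log T(\delta)\le C\,\delta^{-2}.
\]
All of these hypotheses persist under small perturbations of the inertia.

\section{Conclusion}

For undamped underactuated systems that satisfy Assumption~\ref{as} and (H1)--(H3), minimum-time planning in a narrow ellipsoidal corridor reduces, to leading order, to a scalar convex program along the path. Without potential forces, the only generic alternative is a time at least exponential in $\delta^{-2}$. It remains open to treat damping and tangencies, and to attain $T_*$ by a feedback law.

\section*{APPENDIX}

\emph{Proof of Lemma~\ref{lem:cell}:}
Every cell motion has $\bar e\in\cZ$ by convexity, so $g\xi\in2\cZ$. Since $\gamma'\notin Y$, this bounds $\xi$. As $\xi''$ is bounded, so is $\xi'$ when $P\ge1$. These bounds are uniform in $s$.

The set $\cM$ is closed by a diagonal argument. It is invariant under translations of $\bar e$ along $\gamma'$, and it is compact modulo these translations. Because $N\gamma'=0$, the set $\cF$ is compact. Fix a loop $\psi_0$ of covariance $I$. The loops $\Sigma^{1/2}\psi_0$ show that $\cM$ contains all small pairs with $\Sigma\succeq0$.

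We use the following cutoff. Let $\chi:[0,P]\to[0,1]$ vanish near the endpoints, equal one at distance at least $\sqrt P$ from them, and satisfy $\chi',\chi''=O(P^{-1/2})$. For $\kappa<1$, replace $\xi$ by $\kappa\chi\xi$. Up to $o(1)$ as $P\to\infty$, this multiplies the mean by $\kappa$ and the covariance by $\kappa^2$, and it puts the second derivative in $\kappa(U-u_0)$.

To prove convexity, write $\cZ=\{|\Pi e|\le1\}$, where $\Pi:\R^n\to\R^{n-1}$ has kernel $\R\gamma'$. Consider curves $\xi$ of arbitrary mean with $|\Pi g\xi|\le1$ and $u_0+\xi''\in U$. Let $\cM_1$ be the set of limits of their means and covariances as $P\to\infty$. It is compact and contains $0$. It is convex, because curves that have been cut off can be concatenated in any proportion, and $\kappa$ can then tend to one.

The scaling $\xi(\theta)\mapsto\rho\,\xi(\theta/\sqrt\rho)$ preserves second derivatives and multiplies the radius, the mean and the covariance by $\rho$. Write $\Pi\bar e=\Pi g\bar\xi+z$ with $z\perp\Pi Y$. It follows that $(\bar e,\Sigma)\in\cM$ if and only if
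\[
|z|\le1,\qquad(\bar\xi,\Sigma)\in\sqrt{1-|z|^2}\;\cM_1 .
\]
This condition is convex, since the square root is concave in $z$ and $0\in\cM_1$. This proves (i).

For (ii), note that $\Sigma\succ0$, and choose $\kappa<1$ with $(\bar e/\kappa,\Sigma/\kappa^2)\in\cM$. Take long cell motions whose moments tend to this pair, and cut them off. Subtract an $o(1)$ multiple of $\chi$ to make the mean zero. Then multiply by a matrix $I+o(1)$ to make the covariance exactly $\Sigma$. The resulting loop $\psi$ satisfies $\bar e+g\psi\in\kappa\cZ+o(1)$ and $\psi''\in\kappa(U-u_0)+o(1)$, as required.

For (iii), fix $\kappa<1$. A cell motion at $s$ with bounded offset, multiplied by $\kappa$, is a cell motion at every sufficiently close $\tilde s$. So $(\bar e,\Sigma)\mapsto(\kappa\bar e,\kappa^2\Sigma)$ maps a given bounded part of $\cM(s)$ into $\cM(\tilde s)$, uniformly in $s$. Both claims follow by taking $\kappa$ close to one.
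\done

\emph{Proof of Lemma~\ref{lem:avg}:}
We work while $(\zeta,\nu)$ stays within distance one of the averaged solution. The final estimate shows that it does so on the whole interval.

We have $\dot q=\eps w$ with $w=\gamma'\sigma'$, and $\ddot q=\delta(\gamma'\sigma''+\gamma''\sigma'^2)$. Also $\dot e=g\dot\xi+W\dot\zeta+O(\eps)$, $\dot\xi=O(1/\eps)$ and $\omega(p)=\omega(q)+O(\delta)$. Hence
\[
\dot\zeta=\nu+O(\eps),\qquad v=\eps(w+y)+O(\delta),
\]
where $y=gR\psi'$.

Let $g^\dagger$ be the first $m$ rows of $[\,g\ W\,]^{-1}$, so that $\delta\xi=g^\dagger(q)(p-q)$. The second derivative of this identity is affine in $u$, with coefficient $g^\dagger(q)g(p)=I+O(\delta)$. Its other terms add up to $-u_0+O(\delta)$. Since $\delta\ddot\xi=R\psi''+O(\eps)$, the claim on $u$ follows.

Next, $\delta\nu=\mu-\omega(p)\dot q$. By \eqref{eq:mu},
\[
\delta\dot\nu=Q_p(v,v)+\omega f(p)-(D\omega[v])\dot q-\omega(p)\ddot q .
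\]
Inserting $\omega f(p)=\delta Ne+O(\delta^2)$ gives
\begin{align*}
\dot\nu={}&Ne+Q(y,y)-b\sigma''-a\sigma'^2\\
&+2Q(w,y)-(D\omega[y])w+O(\eps).
\end{align*}
Compared with the right-hand side of \eqref{eq:avg}, the extra terms are $O(\eps)$ or linear in $\psi$, $\psi'$ and $\psi'\psi'^T-\Sigma_*$. These three functions have mean zero and period $O(\eps)$ in $t$, and their coefficients are uniformly Lipschitz in $t$. So the extra terms have integrals $O(\eps)$. Gronwall's inequality finishes the proof.
\done

\emph{Proof of Lemma~\ref{lem:smooth}:}
By (H1), $[\,b\ \Lambda\,]$ is onto for every $s$. We construct smooth solutions $(E,x)$ of
\begin{equation}\label{eq:bal}
\tfrac12bE'+aE=\Lambda x.
\end{equation}

\emph{Step 1: a strictly feasible pair.}
By (H2), surjectivity and a partition of unity, there are smooth $h(s)\in\R$ and $x_1(s)\in\R^n\times\Sy_{++}$ with $a+hb=\Lambda x_1$. Extend $x_\pm$ smoothly to neighborhoods of the endpoints so that $\Lambda x_\pm=\pm b$ and their covariances stay positive definite. Choose a smooth $\chi$ that has simple zeros at the endpoints, rises to one within the first neighborhood, and falls from one within the second. Put $H=\exp(2\int_0^s h)$. Then
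\[
E_\circ=\chi H,\qquad x_\circ=\chi Hx_1+\tfrac12|\chi'|Hx_\pm
\]
solve \eqref{eq:bal}, and the covariance of $x_\circ$ is positive definite on $[0,L]$. After both are multiplied by a small constant, $x_\circ(s)$ lies in $\cM(s)$ with a uniform margin. In particular $T_*<\infty$.

\emph{Step 2: approximation.}
Take a feasible $E$ of cost less than $\widehat T$. By Lemma~\ref{lem:cell} and measurable selection, \eqref{eq:bal} holds with a bounded measurable $x(s)\in\cM(s)$. Take a convex combination with $(E_\circ,x_\circ)$, giving the latter a small weight. The cost stays below $\widehat T$. Now $E\ge c\sin(\pi s/L)$, and $x$ has a uniform margin $\rho>0$.

Fix $\kappa\in(0,1)$ with $\kappa\|E'\|_\infty<\alpha_0$. For small $\eta>0$, replace $E$ by $\max(\kappa E,E-\eta)$, and replace $x$ by $\kappa x$ where the first term is the larger. The margin is at least $\kappa\rho$, the residual in \eqref{eq:bal} is $O(\eta)$, and $|E'|<\alpha_0$ near the endpoints.

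Extend $E$ oddly and $x$ evenly across both endpoints, and convolve them with a sufficiently narrow Gaussian. The residual, which we call $\Delta$, is still $O(\eta)$. By convexity and Lemma~\ref{lem:cell}(iii), the margin is at least $\kappa\rho/4$. By the maximum principle for the heat equation, $E\ge c\sin(\pi s/L)$ with $c$ independent of $\eta$.

\emph{Step 3: removing the residual.}
Choose smooth matrices $\beta(s)$ and $J(s)$ with $b\beta-\Lambda J=I$. Choose a nonzero bump $\chi_1\ge0$ supported where $\Lambda$ is onto, and a smooth $x_2$ with $\Lambda x_2=\chi_1b$. For a constant $\vartheta$, define $\tilde E$ and $\tilde x$ by $\tilde E(0)=0$ and
\begin{align*}
\tfrac12\tilde E'&=-\beta(\Delta+a\tilde E)+\vartheta\chi_1,\\
\tilde x&=-J(\Delta+a\tilde E)+\vartheta x_2 .
\end{align*}
Then $(E+\tilde E,x+\tilde x)$ solves \eqref{eq:bal}. The value $\tilde E(L)$ is affine in $\vartheta$ with a fixed positive slope, so it vanishes for some $\vartheta=O(\eta)$. The correction is then $O(\eta)$ in $C^1\times C^0$. For small $\eta$, the corrected pair keeps a positive margin and a lower bound $c\sin(\pi s/L)$, and its endpoint slopes have modulus at most $2\alpha_0$. Its cost is below $\widehat T$ by dominated convergence. Call it $(E,x)$ again.

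\emph{Step 4: endpoint values.}
We may assume that $\alpha_0$ is so small that $\alpha x_\pm\in\Int\cM$ for $0<\alpha\le\alpha_0$. Near each endpoint $\Lambda$ is onto. So \eqref{eq:bal}, with the same $E$, has a second smooth solution there whose endpoint value is $\frac12|E'|x_\pm$. Blend it with $x$ by a cutoff. Convexity keeps the result in $\Int\cM$. Finally, solve $\sigma_0''=\frac12E'(\sigma_0)$ with $\sigma_0(0)=\sigma_0'(0)=0$, and put $x_0=x\circ\sigma_0$. Then $\sigma_0'^2=E(\sigma_0)$, and $\sigma_0$ reaches $L$ at $T=\int_0^LE^{-1/2}$.
\done

\emph{Proof of Theorem~\ref{th:main}:}
The last assertion follows from the definitions and from the observation on linearizations after Lemma~\ref{lem:avg}. Steps 1--3 prove the lower bound, and Steps 4--5 prove the upper bound.

\emph{Step 1: a speed limit.}
We claim that every safe execution satisfies
\begin{equation}\label{eq:speed}
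|v|\le C\eps .
\end{equation}
Extend the execution by rest in both directions of time. Extend $\gamma$ slightly, and write $p=\gamma(s)+X$ with $X\perp\gamma'(s)$. Both $s$ and $X$ are smooth functions of $p$, and $|X|\le C\delta$.

As long as $|v|\le1$, we have $|\ddot X|\le C$. Taylor's formula over the preceding interval of length $\eps$ then gives $|\dot X|\le C\eps$. Thus $\mu=(b+O(\delta))\dot s+O(\eps)$. The quantity $\Theta=|\mu|^2+\delta$ is therefore comparable both to $\dot s^2+\delta$ and to $|v|^2+\delta$. By \eqref{eq:mu}, $|\dot\Theta|\le C\Theta^{3/2}$.

On a maximal interval where $|\dot s|>\eps$, the function $s$ is monotone and $|\dot\Theta|\le C\Theta|\dot s|$. Such an interval begins with $\Theta\le C\delta$, and $s$ changes by at most $L+1$ on it. Hence $\Theta\le C\delta$ throughout. For small $\delta$ the speed never reaches one, and \eqref{eq:speed} follows.

\emph{Step 2: the limiting inclusion.}
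Take executions with $\delta\to0$ whose durations, multiplied by $\eps$, tend to some $T<\infty$. By \eqref{eq:speed} and \eqref{eq:mu}, the functions $p_\delta(\tau)=p(\tau/\eps)$ and $\mu_\delta(\tau)=\mu(\tau/\eps)/\eps$ are uniformly Lipschitz. Along a subsequence they converge uniformly, to $\gamma(\sigma(\tau))$ and $\bar\mu(\tau)$ respectively. The weak limit of $\mu_\delta=\omega(p_\delta)p_\delta'$ gives $\bar\mu=b(\sigma)\sigma'$. So $\sigma'$ is Lipschitz, and $\sigma$ runs from rest at $0$ to rest at $L$ in time $T$.

Fix $\tau_*$, and put $s_*=\sigma(\tau_*)$ and $w=\gamma'(s_*)\sigma'(\tau_*)$. Fix $P\ge1$, and take any times $t_\delta$ with $\eps t_\delta\to\tau_*$. Choose $s_\delta$ with $p(t_\delta)\in\gamma(s_\delta)+\delta\cC(s_\delta)$, and set
\[
e_\delta(\theta)=\frac{p(t_\delta+\eps\theta)-\gamma(s_\delta)}{\delta}-\theta w,\qquad\theta\in[0,P].
\]
These functions are bounded in $W^{2,\infty}$. Any $C^1$ limit $e$ takes values in $\cZ(s_*)$. It satisfies $e''\in g(U-u_0)$ by convexity of $U$, and $\omega e'=\bar\mu(\tau_*)-\omega w=0$. Hence $e=\bar e+g\xi$ is a cell motion at $s_*$. Let $(\bar e,\Sigma)$ be its moments.

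By \eqref{eq:mu} and $Nw=0$, the mean of $\mu_\delta'$ over the window $[\eps t_\delta,\eps t_\delta+\delta P]$ tends to the mean of $Q(w+e',w+e')+Ne$. This mean equals
\[
Q(w,w)+\Lambda(\bar e,\Sigma)+O(1/P).
\]
Given $\eta>0$, compactness and the definition of $\cM$ provide a $P$ for which this vector is within $\eta$ of $Q(w,w)+\cF(s_*)$, whatever the cell motion.

The times $t_\delta$ were arbitrary. So, for small $\delta$, all window means in some fixed neighborhood of $\tau_*$ are within $2\eta$ of this convex set. Partitioning an interval into windows shows that the difference quotients of $\bar\mu$ near $\tau_*$ are as well. Hence $\bar\mu'-Q(w,w)\in\cF(s_*)$ wherever $\bar\mu$ is differentiable. By \eqref{eq:id},
\[
b\sigma''+a\sigma'^2\in\cF(\sigma)\quad\text{a.e.}
\]

\emph{Step 3: removing reversals.}
Each maximal interval on which $\sigma'>0$ defines a function $E_i$ by $E_i(\sigma)=\sigma'^2$ on its image $I_i$, and $E_i=0$ elsewhere. These functions are uniformly Lipschitz. They are feasible for \eqref{eq:prog}, because $0\in\cF$. Only finitely many of them exceed any positive level, since $\sigma'$ is Lipschitz and $T<\infty$.

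So $E=\sup_iE_i$ is Lipschitz, and at each point it equals some $E_i$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $E$ is feasible. The intervals $I_i$ cover almost all of $[0,L]$, because $\sigma'\ge0$ at first passage times and $\sigma(\{\sigma'=0\})$ is a null set. Therefore
\[
T_*\le\int_0^LE^{-1/2}\le\sum_i\int_{I_i}E_i^{-1/2}\le T.
\]

\emph{Step 4: nominal motions.}
Assume (H1)--(H3). Freeze \eqref{eq:avg} at $s=0$, with $\sigma'=0$, $\sigma''=1$, and $\Sigma$ equal to the covariance of $x_+$. The offset of $x_+$ is then a steady value of $g\bar\xi+W\bar\zeta$. There is a smooth solution on a unit interval that moves $g\bar\xi+W\bar\zeta$ from rest at zero to rest at this offset. Under the first alternative of (H3) this follows from controllability. Under the second, the zero solution serves.

Multiply this solution, together with $\Sigma$ and $\sigma''$, by $\alpha$, and use the loop $\Sigma^{1/2}\psi_0$ from the proof of Lemma~\ref{lem:cell}. The resulting values of $e$ and $u-u_0$ are $O(\sqrt\alpha)$. Reversing time in \eqref{eq:avg} gives a stopping motion at $s=L$ in the same way. Fix $\alpha_0$ so small that, for $\alpha\le\alpha_0$, both motions keep $e$ in $\Int\cC$ and $u$ in $\Int U$.

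Given $\widehat T>T_*$, take $T$, $\sigma_0$ and $x_0$ from Lemma~\ref{lem:smooth}. Write $x_0=(g\xi_0+W\zeta_0,\Sigma_0)$. For each $\tau\in(0,T)$, take a loop of covariance $\Sigma_*=\Sigma_0(\tau)$ from Lemma~\ref{lem:cell}(ii). At $\tau=0$ and $\tau=T$, take the small loops just described. With $R=\Sigma^{1/2}\Sigma_*^{-1/2}$, each loop also realizes all nearby data with strict margins.

By controllability, for each $\tau$ there are $2r$ smooth variations of $(\bar\xi,\Sigma,\sigma'')$, supported inside a unit interval, whose effects on the endpoint of the frozen system \eqref{eq:avg} form a basis of $\R^{2r}$. They also serve for nearby $\tau$. On a final interval $[\tau_1,T]$, we choose them with no $\sigma''$ component. By compactness, finitely many loops and variations suffice, so the constants below are uniform.

\emph{Step 5: exact steering.}
Put $j_*=\lceil T/\eps\rceil$. We construct $\sigma$ and the trajectory on one unit interval at a time, starting from $\sigma=\sigma'=0$. At each integer time $0<j<j_*$, we require
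\begin{equation}\label{eq:node}
(\xi,\dot\xi,\zeta,\nu)=(\xi_0(\eps j),0,\zeta_0(\eps j),0).
\end{equation}
At $j=0$ and $j=j_*$, we require all four variables to vanish. Let $d_j=|\sigma-\sigma_0|+|\sigma'-\sigma_0'|$, evaluated at $\eps j$.

On $[j,j+1]$, start from the constant inputs $(\xi_0,\Sigma_0,\sigma_0'')(\eps j)$. On the first and last intervals, start instead from the starting and stopping motions. Add a smooth $O(\eps)$ term to $\bar\xi$ so that $\xi$ and $\dot\xi$ have the required endpoint values. Then add the $2r$ variations, with coefficient vector $z$.

By Lemma~\ref{lem:avg}, the terminal error in $(\zeta,\nu)$ is
\[
H_jz+O(\eps+d_j),
\]
where $H_j$ has a uniformly bounded inverse. The error is continuous in $z$, by continuous dependence of solutions. Brouwer's theorem gives a zero with $|z|\le C(\eps+d_j)$.

It follows that $|\sigma''-\sigma_0''|\le C(\eps+d_j)$ on this interval, and so
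\[
d_{j+1}\le d_j+C\eps(\eps+d_j).
\]
Since $d_0=0$, induction gives $d_j=O(\eps)$ and $z=O(\eps)$.

At the first node after $\tau_1$, fix the remainder of the reference. Let it be $\sigma_0$, extended smoothly past $T$, plus the cubic polynomial that matches the current $(\sigma,\sigma')$ and makes $(\sigma,\sigma')=(L,0)$ at $\eps j_*$. This polynomial is $O(\eps)$ in $C^2$. The remaining steps use only $(\bar\xi,\Sigma)$ and leave $\sigma$ unchanged. The signs of $\sigma_0''$ at the endpoints ensure that $\sigma$ stays in $[0,L]$.

All perturbations are $O(\eps)$, so $u\in U$. On the steps that use an endpoint loop, $e\in\cC(\sigma)$, and hence $p\in\cT_\delta$. On the other steps, $\sigma$ is bounded away from $0$ and $L$, and $e=\ell\gamma'(\sigma)+e_1$ with $\ell$ bounded and $e_1$ uniformly inside $\cC(\sigma)$. Then
\[
p=\gamma(\sigma+\delta\ell)+\delta(e_1+O(\delta))\in\cT_\delta .
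\]
The trajectory ends exactly at $(\gamma(L),0)$. Thus $T(\delta)\le\widehat T/\eps+1$ for small $\delta$, which proves \eqref{eq:law}.
\done

\emph{Proof of Theorem~\ref{th:exp}(a):}
Since $f=0$, trajectories can be reversed in time. This reduces (O3) to (O2). In case (O1), continuity lets us assume that the obstructed point $s_0$ is interior, and we extend $\lambda$ smoothly so that $\lambda b\equiv0$. In case (O2), put $s_0=0$ and extend $\lambda$ as $e^{-\kappa s}\lambda$ with $\kappa$ large. In both cases, near $s_0$,
\begin{equation}\label{eq:lam}
\lambda S\succ0,\qquad\lambda b\le0,\qquad(\lambda b)'-\lambda a>0 .
\end{equation}

\emph{Step 1: a monotone quantity.}
Use the coordinates $p=\gamma(s)+X$ from the proof of \eqref{eq:speed}. The derivative of $\lambda(s)\mu$ along trajectories is a quadratic form $H_p(v)$ that does not involve $u$. By \eqref{eq:id} and \eqref{eq:lam}, at $\gamma(s_0)$ this form is positive definite on $Y$ and positive on $\gamma'$.

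At that point, decompose $v=y+\ell\gamma'+z$, with $y\in Y$ and $z$ in a complement of $Y\oplus\R\gamma'$. The vector $\dot X$ determines $(y,z)$ linearly, and $\mu$ determines $(\ell,z)$ linearly. Products of components of $\dot X$ and $\mu$ thus produce all mixed terms and all terms quadratic in $z$. So there is a constant matrix $K$ with
\[
H(v)+\dot X^TK\mu=H(y)+\ell^2H(\gamma')+|z|^2 .
\]
Put $\Phi=\lambda(s)\mu+X^TK\mu$. Its derivative is a quadratic form in $v$ that is positive definite at $\gamma(s_0)$. Hence there is a fixed $\rho>0$ such that, on the part of $\cT_\delta$ where $|s-s_0|\le2\rho$,
\begin{equation}\label{eq:vir}
\dot\Phi\ge c|v|^2,\qquad|\dot\mu|\le C\dot\Phi .
\end{equation}

For any smooth row vector $\beta(s)$, the function
\[
\varphi_\beta=\int_{s_0}^s\beta b+\beta(s)\,\omega(\gamma(s))X
\]
satisfies $\dot\varphi_\beta=\beta\mu+O(\delta|v|)$. We use this with $\beta=\lambda$, and with a second vector $\beta$ chosen so that $\beta b=1$. It gives
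\begin{equation}\label{eq:phi}
\dot\varphi_\lambda=\Phi+O(\delta|v|),\qquad|\dot\varphi_\beta|\le C|\mu|+C\delta|v|,
\end{equation}
where $\varphi_\beta=s-s_0+O(\delta)$.

\emph{Step 2: exponential growth.}
In case (O2), let $t_0=0$, so that $\Phi(t_0)=0$. In case (O1), take a piece of the execution that crosses $[s_0-2\rho,s_0+2\rho]$ without leaving it, and let $t_0$ be a time in this piece with $s=s_0$. Reversing time changes the sign of $\Phi$, and since $\lambda b\equiv0$ the argument below works in either direction of travel. So we may assume $\Phi(t_0)\ge0$. Let $t_1$ and $t_2$ be the first times after $t_0$ at which $s=s_0+\rho$ and $s=s_0+2\rho$.

By \eqref{eq:vir}, $\Phi(t_1)>0$, and $|\mu(t)-\mu(t_1)|\le C_1\Phi(t_1)$ on $[t_0,t_1]$. If $|\mu(t_1)|>2C_1\Phi(t_1)$, then $|v|\ge c|\mu(t_1)|$ on that interval, and so
\[
\Phi(t_1)\ge c\int_{t_0}^{t_1}|v|^2\ge c\rho\,|\mu(t_1)|.
\]
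In either case $|\mu(t_1)|\le C\Phi(t_1)$. By \eqref{eq:vir}, it follows that $|\mu|\le C\Phi$ on $[t_1,t_2]$.

Let $\ell=\int_{t_1}^{t_2}|v|$, so that $\ell\ge c\rho$. Since $\lambda b\le0$, the increment of $\varphi_\lambda$ over $[t_1,t_2]$ is at most $C\delta$. The first relation in \eqref{eq:phi} gives $\int_{t_1}^{t_2}\Phi\le C\delta\ell$. The second then gives $\rho\le C\delta\ell$, that is, $\ell\ge c/\delta$. By the Cauchy--Schwarz inequality,
\[
\ell^2\le\int_{t_1}^{t_2}\Phi\;\int_{t_1}^{t_2}\frac{|v|^2}{\Phi}\le C\delta\ell\,\log\frac{\Phi(t_2)}{\Phi(t_1)} .
\]
The logarithm is therefore at least $c/\delta^2$. By \eqref{eq:speed}, $\Phi(t_2)\le C\eps$, and so $\Phi(t_1)\le C\eps\exp(-c/\delta^2)$. Finally,
\[
\rho^2\le C(t_1-t_0)\int_{t_0}^{t_1}|v|^2\le C(t_1-t_0)\,\Phi(t_1),
\]
which proves the bound.
\done

\emph{Proof of Theorem~\ref{th:exp}(b):}
Since $f=0$, speeding up a trajectory by a factor $k$ multiplies its input by $k^2$. We may therefore ignore $U$ until the end.

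\emph{Step 1: one short move.}
We claim that there is $K\ge2$ with the following property. Let $h$ be small, let $0\le s\le\tilde s\le L$ with $\tilde s-s\le h^2$, and let $|\nu_0|\le1$. Then a trajectory of duration one joins $(\gamma(s),h^2W\nu_0)$ to $(\gamma(\tilde s),h^2W\nu_1)$ for some $|\nu_1|\le K$, and it satisfies $|p-\gamma(s)|\le Kh$ and $|u|\le K$.

Let $q(t)$ move along $\gamma$ from rest at $\gamma(s)$ to rest at $\gamma(\tilde s)$, with first and second derivatives $O(h^2)$. Write
\[
p=q+hg(q)\xi+h^2W(q)\zeta,\qquad\nu=\mu/h^2 .
\]
As in Lemma~\ref{lem:avg}, an input of size $O(h)$ enforces any given smooth $\xi$ supported in $(0,1)$. Expanding $\mu=\omega(p)v$ and \eqref{eq:mu} gives
\begin{align*}
\dot\zeta&=\nu-h^{-2}\omega\dot q-(D\omega[g\xi])g\dot\xi+O(h),\\
\dot\nu&=S(\dot\xi\dot\xi^T)+O(h).
\end{align*}
Differentiating $\omega g_j=0$ gives $(D\omega[g_i])g_j=-\omega\,Dg_j\,g_i$. Hence
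\begin{align*}
\zeta(1)={}&\nu_0-\frac{\tilde s-s}{h^2}\,b+\mathcal A(\xi)\\
&+\int_0^1(1-t)\,S(\dot\xi\dot\xi^T)\,dt+O(h),
\end{align*}
where $\mathcal A(\xi)=\sum_{i<j}\omega[g_i,g_j]\int_0^1\xi_i\dot\xi_j\,dt$.

The vectors $\omega[g_i,g_j]$ span $\R^r$. Assign a separate subinterval to each pair $i<j$. On it, let $\xi_i$ be a fixed bump, let $\xi_j$ be a multiple of its derivative, and let the other components vanish. Choosing the multiples linearly in $z$ gives a continuous family $\xi_z$ with $\mathcal A(\xi_z)=z$. On the ball $|z|\le2+\max|b|$, this family is bounded in $C^2$, uniformly in $s$.

Now extend $\xi_z$ by zero and replace $\xi_z(t)$ by $\xi_z(-\eta\log(1-t))$. This leaves $\mathcal A$ unchanged and makes $\int_0^1(1-t)|\dot\xi|^2\,dt=O(\eta)$. Fix $\eta$ so small that the integral term in $\zeta(1)$ has norm at most $1/2$. For small $h$, we then have $|\zeta(1)-z|\le2+\max|b|$ on the whole ball. Brouwer's theorem gives a $z$ with $\zeta(1)=0$. Since $\eta$ is fixed, the remaining bounds are uniform, and the claim follows.

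\emph{Step 2: concatenation.}
Take $h=c\delta$ so that each move stays in $\cT_\delta$. Cover the path with $J=\lceil L/h^2\rceil$ moves, and speed up move $j$ by $K^j$ for $j=0,\dots,J-1$. The bound $|\nu_1|\le K$ makes the velocities match. We arrive at $\gamma(L)$ with velocity $K^Jh^2W\nu$, where $|\nu|\le1$.

To stop, choose a small $\Sigma_*\succ0$ with $S(\Sigma_*)=0$. Apply Lemma~\ref{lem:avg} with $\sigma\equiv L$, $\bar\xi=0$ and the loop $\Sigma_*^{1/2}\psi_0$. Since $S$ is onto, \eqref{eq:avg} is controllable through $\Sigma$. The Brouwer argument in Step 5 of the proof of Theorem~\ref{th:main} then takes $(\gamma(L),h^2W\nu)$ to $(\gamma(L),0)$ in unit time, inside $\cT_\delta$ and with bounded input. Speed this motion up by $K^J$.

The whole trajectory lasts at most $J+1$, and its input is at most $CK^{2J}$. Slowing it down by a factor $CK^J$ puts the input in $U$. Hence $T(\delta)\le C(J+1)K^J\le\exp(C/\delta^2)$.
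\done

\emph{Proof of Theorem~\ref{th:generic}:}
Let the columns $w_i$ of a matrix $W_0(p)$ form a basis of $\ker B(p)^T$, and take $\omega=W_0^TM$. The components of $Q$ are then $\frac12(\mathcal L_{w_i}M)(v,v)$, where $\mathcal L$ denotes the Lie derivative. The data $a$, $b$ and $S$ depend continuously on $M$. Condition \eqref{eq:cones} is open, by compactness of $[0,L]$. Being obstructed is open as well: since $b\ne0$, the equality $\lambda b=0$ can be restored by a small change of $\lambda$.

For density, suppose that \eqref{eq:cones} fails at $s_0$. Separating a point from a convex cone gives $\lambda\ne0$ with $\lambda S\succeq0$ and one of the following:
\begin{itemize}
\item $\lambda b=0$ and $\lambda a\le0$;
\item $s_0=0$ and $\lambda b\le0$;
\item $s_0=L$ and $\lambda b\ge0$.
\end{itemize}
Choose a smooth function $\varphi$ with $\varphi=0$ and $d\varphi(W_0\lambda^T)=2$ at $\gamma(s_0)$. Replace $M$ by $(1+\eta\varphi)M$, with $\eta>0$ small. This leaves the distribution $Y$ unchanged, so Assumption~\ref{as} still holds.

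At $\gamma(s_0)$, the values of $g$ and $b$ are unchanged, while $\lambda Q(v,v)$ increases by $\eta\,v^TMv$. Thus $\lambda S\succ0$. In the first case $\lambda b'$ is unchanged, so \eqref{eq:id} gives $\lambda a<0$. In the other two cases, a small change of $\lambda$ makes the inequality for $\lambda b$ strict. In every case the path is obstructed for the perturbed system.

The dichotomy now follows from Theorems~\ref{th:main} and~\ref{th:exp}(a). If $r>m(m+1)/2$, then $S$ cannot be onto, so \eqref{eq:cones} never holds.
\done

\begin{thebibliography}{99}

\bibitem{source} F. S. Barbosa, L. Lindemann, D. V. Dimarogonas, and J. Tumova, ``Provably safe control of Lagrangian systems in obstacle-scattered environments,'' arXiv:2009.02148, 2020.

\bibitem{bobrow} J. E. Bobrow, S. Dubowsky, and J. S. Gibson, ``Time-optimal control of robotic manipulators along specified paths,'' \emph{Int. J. Robotics Research}, 1985.

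\bibitem{verscheure} D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl, ``Time-optimal path tracking for robots: A convex optimization approach,'' \emph{IEEE Trans. Automatic Control}, 2009.

\bibitem{marcucci} T. Marcucci, M. Halm, W. Yang, D. Lee, and A. D. Marchese, ``A biconvex method for minimum-time motion planning through sequences of convex sets,'' arXiv:2504.18978, 2025.

\bibitem{shiriaev} A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, ``Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach,'' \emph{IEEE Trans. Automatic Control}, 2005.

\bibitem{bullolynch} F. Bullo and K. M. Lynch, ``Kinematic controllability for decoupled trajectory planning in underactuated mechanical systems,'' \emph{IEEE Trans. Robotics and Automation}, 2001.

\bibitem{desa} M. de Sa and A. D. Ames, ``Constructive safety-critical control for a class of underactuated systems: A hierarchical approach,'' arXiv:2610.10987, 2026.

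\bibitem{lewismurray} A. D. Lewis and R. M. Murray, ``Configuration controllability of simple mechanical control systems,'' \emph{SIAM J. Control and Optimization}, 1997.

\bibitem{bullo} F. Bullo, ``Averaging and vibrational control of mechanical systems,'' \emph{SIAM J. Control and Optimization}, 2002.

\bibitem{bressan} A. Bressan and F. Rampazzo, ``Moving constraints as stabilizing controls in classical mechanics,'' \emph{Arch. Rational Mechanics and Analysis}, 2010.

\bibitem{bullolewis} F. Bullo and A. D. Lewis, ``Low-order controllability and kinematic reductions for affine connection control systems,'' \emph{SIAM J. Control and Optimization}, 2005.

\bibitem{bs1} M. Barbero-Li\~n\'an and M. Sigalotti, ``High order sufficient conditions for tracking,'' arXiv:0911.5365, 2009.

\bibitem{bs2} M. Barbero-Li\~n\'an and M. Sigalotti, ``New high order sufficient conditions for configuration tracking,'' arXiv:1501.04026, 2015.

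\bibitem{jean} F. Jean, ``Complexity of nonholonomic motion planning,'' \emph{Int. J. Control}, 2001.

\bibitem{gauthier} J.-P. Gauthier and V. Zakalyukin, ``On the motion planning problem, complexity, entropy, and nonholonomic interpolation,'' \emph{J. Dynamical and Control Systems}, 2006.

\bibitem{jeanprandi} F. Jean and D. Prandi, ``Complexity of control-affine motion planning,'' \emph{SIAM J. Control and Optimization}, 2015.

\bibitem{motta} M. Motta and D. Prandi, ``Asymptotics of motion planning complexity for control-affine systems,'' arXiv:2511.17130, 2025.

\end{thebibliography}

\end{document}
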